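# Robust Estimation and Inference for Average Slopes in Panels with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong, Weidner and Zeleneev estimate a constant slope in a panel with possibly weak interactive fixed effects with error of order $1/\min\{N,T\}$, and give a uniformly valid confidence interval (CI). They leave the case of heterogeneous slopes open. We let the slopes deviate from their average by a low-rank matrix whose entries are at most $h$ in absolute value. The factors in the slopes and in the intercepts may have any strength and may depend on the regressors in any way. We show that the minimax error for the average slope is of order $1/\sqrt{NT}+h/\min\{N,T\}$. Our estimator attains this order without knowing $h$. Given $h$, our bias-aware CI is uniformly valid and its length has the same order. The regressor need not follow a factor model, and a binary treatment may have unknown, unstructured propensity scores. The main tools are computable nuclear norm bounds for the joint estimation error of the slopes and the intercepts.

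## 1 Introduction

We study the panel regression

$$
Y_{it}=X_{it}\beta_{it}+\sum_{k=1}^K Z_{k,it}\delta_k+\Gamma_{it}+U_{it},\qquad \beta_{it}=\beta+D_{it}, \tag{1}
$$

for $i\le N$ and $t\le T$. The researcher observes $Y$, $X$ and the controls $Z_k$. The unobserved matrices $\Gamma$ and $D$ have ranks at most $R$ and $S$, and $|D_{it}|\le h$. The target is the average slope

$$
\beta=\sum_{i,t}\Omega_{it}\beta_{it},
$$

where the researcher chooses nonnegative weights $\Omega_{it}$ that sum to one. Equal weights give the average treatment effect. For a binary treatment, weights proportional to $X_{it}$ give the average effect on the treated. The model covers unit-specific slopes, two-way additive slopes and slopes with a factor structure.

For $D=0$, Armstrong, Weidner and Zeleneev (2025), henceforth AWZ, show how to do without the strong factor assumption of Bai (2009). They subtract an estimate of $\Gamma$, bound its error in nuclear norm, and apply linear weights of small spectral norm. Their main result (Theorem 4) gives an error of order $1/\min\{N,T\}$ and a CI that is valid for all factor strengths. Their Remark 2.2 asks for an extension to heterogeneous slopes. The obstacle they identify is the lack of a computable nuclear norm bound for the estimated slope matrix.

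We supply such a bound and then sharpen it to obtain the optimal rate. Our estimator satisfies

$$
\hat\beta-\beta=O_P\!\left(\frac1{\sqrt{NT}}+\frac{h}{\min\{N,T\}}\right) \tag{2}
$$

uniformly over $D$ and $\Gamma$, for any relative growth of $N$ and $T$. We give a uniformly valid CI with length of the same order, and show that neither order can be improved. The AWZ rate therefore holds under heterogeneity of fixed size, and there it is optimal. It can be beaten when $h\to0$ and $\min\{N,T\}/\max\{N,T\}\to0$. The parametric rate is attainable exactly when $h^2=O(\min\{N,T\}/\max\{N,T\})$.

We impose no lower bound on the singular values of $D$ or $\Gamma$, no incoherence condition, and no bound on the size of $\Gamma$. The regressor must have idiosyncratic variation. For a binary treatment without controls, it is enough that assignments are independent given latent variables, with probabilities bounded away from zero and one. These $NT$ probabilities are otherwise arbitrary and need not be estimable.

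The procedure has two steps. The first uses only convex programs and attains $1/\min\{N,T\}$. The second is nonconvex and attains (2). Our results concern rates and coverage. The explicit constants in the CIs are conservative, particularly in the second step.

**Related literature**

Pesaran (2006) allows unit-specific random slopes in panels with factors. Chernozhukov, Hansen, Liao and Zhu (2019) study model (1) with low-rank slopes. They obtain normal inference for individual slopes and for cross-sectional averages at a given date, using strong factors and a factor model for the regressor. Abadie, Agarwal, Dwivedi and Shah (2024) give doubly robust inference for binary treatments, based on matrix completion estimates of outcomes and propensities. Mehrotra, Tran, Vu and Zampetakis (2026) estimate a low-rank effect matrix without knowing the propensities, under incoherence and signal strength conditions.

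Juodis and Weidner (2026) show that, with heterogeneous effects, the usual factor estimators converge to a variance-weighted average. They discuss user-specified averages without a formal result. Cardoso, Ferman and Fernandes (2026) examine whether interactive effects control for too much when effects are heterogeneous, a concern related to our lower bound. To our knowledge, no earlier paper gives the minimax rate for an average slope in (1), or a CI of that order that is robust to weak factors.

Several of our ingredients are borrowed. The augmented linear form of the estimator and the bias-aware form of the CI follow AWZ; see also Hirshberg and Wager (2021). The first step is a variant of the matrix Dantzig selector of Candès and Plan (2011). Compressing the long dimension of the panel with a matrix built from the regressors is an idea of Higgins (2021). The Hadamard product inequality in Lemma A.1 is known (Linial, Mendelson, Schechtman and Shraibman, 2007) and has been used in deterministic matrix completion (Foucart et al., 2019). The main new arguments are Lemmas A.2 and A.3, which separate the error in the slopes from the error in the intercepts.

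Section 2 sets up the estimators and Section 3 gives the algorithm. Section 4 states the results. The proofs are in Appendix A.

## 2 Construction of the estimators and confidence intervals

### 2.1 Setup

After transposing the data if necessary, we take $N\ge T$. We write $\circ$ for the entrywise product, $J$ for the $N\times T$ matrix of ones, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Its nuclear norm, Frobenius norm and largest absolute entry are $\|M\|_*$, $\|M\|_F$ and $\|M\|_\infty$. With $X_0=X$ and $X_k=Z_k$, the model is

$$
Y=X\beta+\sum_{k=1}^KX_k\delta_k+X\circ D+\Gamma+U,\qquad \langle\Omega,D\rangle=0. \tag{3}
$$

The matrix $\Omega$ may depend on the regressors.

### 2.2 Augmented linear estimators

Let $A_0,\dots,A_K$ be $N\times T$ matrices that depend only on the regressors and satisfy

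$$
\langle A_k,X_l\rangle=1\{k=l\},\qquad 0\le k,l\le K. \tag{4}
$$

Define

$$
L_k=A_k\circ X-1\{k=0\}\Omega,\qquad \mathbf A=[A_0,\dots,A_K,L_0,\dots,L_K],\qquad a=s_1(\mathbf A),\qquad Q=\mathbf A/a .
$$

The matrix $Q$ has $N$ rows and $2(K+1)T$ columns. Let $\ell\le1$ be the largest Euclidean norm of a row of $Q$.

Take any pair $(\hat D,\hat\Gamma)$ with $\langle\Omega,\hat D\rangle=0$, and write

$$
\tilde D=D-\hat D,\qquad \tilde\Gamma=\Gamma-\hat\Gamma,\qquad E=X\circ\tilde D+\tilde\Gamma .
$$

The associated augmented linear estimator is

$$
\langle A_0,\;Y-X\circ\hat D-\hat\Gamma\rangle=\beta+\langle A_0,E\rangle+\langle A_0,U\rangle. \tag{5}
$$

We have $\langle A_k,E\rangle=\operatorname{tr}(L_k'\tilde D)+\operatorname{tr}(A_k'\tilde\Gamma)$. The matrices inside the traces are blocks of $aQ'\tilde D$ and $aQ'\tilde\Gamma$. Hence

$$
|\langle A_k,E\rangle|\le a\big(\|Q'\tilde D\|_*+\|Q'\tilde\Gamma\|_*\big)\le a\big(\|\tilde D\|_*+\|\tilde\Gamma\|_*\big). \tag{6}
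$$

A computable bound on either sum of nuclear norms yields a bias-aware CI. Our first step bounds the last sum. Our second step bounds the middle one, which can be much smaller when $N\gg T$.

### 2.3 Choice of weights

Our default weights solve the convex program

$$
\min\; s_1(\mathbf A)+\sqrt N\,\|\mathbf A\|_\infty\quad\text{subject to (4)}. \tag{7}
$$

The block $L_0$ makes the implicit weights $A_{0,it}X_{it}$ on the slopes close to $\Omega$ in spectral norm.

To separate $D$ from $\Gamma$ we use three more $N\times T$ matrices $W,H,H_2$, also functions of the regressors. Put

$$
V_1=W,\qquad V_2=W\circ X-J,\qquad V_3=X-H,\qquad V_4=X\circ X-H_2,
$$

$$
\kappa=\max\Big\{1,\ \|W\|_\infty,\ \|H\|_\infty,\ \|H_2\|_\infty,\ \max_{j\le4}s_1(V_j)/\sqrt N\Big\}. \tag{8}
$$

By default $(W,H,H_2)$ minimizes $\kappa$, which is again a convex program.

For intuition, consider a binary treatment with propensities $p_{it}$. Then $\kappa$ is bounded in probability for $H=H_2=X$ and $W_{it}=(X_{it}-p_{it})/\{p_{it}(1-p_{it})\}$. The program does at least as well without knowing $p_{it}$.

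When $S=0$ we set $h=0$ and restrict all estimates of $D$ to zero. In that case we also set $L_k=0$, $W=H=H_2=0$ and $\kappa=1$.

### 2.4 Measures of fit

Let $\Pi M=M-\sum_kX_k\langle A_k,M\rangle$. The residual of a pair is

$$
\operatorname{res}(\hat D,\hat\Gamma)=\Pi(Y-X\circ\hat D-\hat\Gamma).
$$

By (4), the residual of the true pair is $\Pi U$.

Let $\mathcal C_n\subset[-1,1]^N$ be the set of entrywise products of at most $n$ columns of $[W,H]/\kappa$. Repetitions are allowed, and the empty product is the vector of ones. Define three seminorms:

$$
m(M)=\max_{j\le4}s_1(V_j\circ M),\qquad \rho_0(M)=\max\{s_1(M),\ s_1(W\circ M)/\kappa\},
$$

$$
\rho(M)=\max_{c\in\mathcal C_{4S}}\max\big\{s_1(Q'\operatorname{diag}(c)M),\ s_1(Q'\operatorname{diag}(c)(W\circ M))/\kappa\big\}.
$$

They satisfy $\rho(M)\le\rho_0(M)\le\|M\|_F$. With $\mu=\kappa\sqrt{2SN}$, the losses for the two steps are

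$$
\mathcal L_0(\hat D,\hat\Gamma)=\rho_0(\operatorname{res}(\hat D,\hat\Gamma))+m(\hat D),\qquad
\mathcal L(\hat D,\hat\Gamma)=\rho(\operatorname{res}(\hat D,\hat\Gamma))+\mu\|\hat D\|_\infty .
$$

Let $\operatorname{tail}(\hat D,\hat\Gamma)$ be the sum of all but the $R+S$ largest singular values of the block diagonal matrix $\operatorname{diag}(\hat D,\hat\Gamma)$. Finally, put

$$
c_1=8\kappa^3(R+S),\qquad c_2=2R\big\{1+12S(1+\kappa^2\sqrt{2R})^{2S}\big\},\qquad \zeta=a\sum_{k=0}^K\|X_k\|_F .
$$

## 3 Implementation

Let $\Xi$ be an $N\times T$ matrix of independent uniform random signs, independent of the data. Write $\psi(M)=\mathbb E_\Xi\,s_1(Q'(\Xi\circ M))$, where the expectation is over $\Xi$ only.

**Algorithm 3.1.**

*Input:* the data, $\Omega$, $R$ and $S$. The CIs also require $h$, a level $\alpha$ and a constant $\varepsilon>0$.

*Output:* a preliminary and a final estimator of $\beta$, each with a CI.

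1. Compute the matrices of Section 2.3.

2. For $\tau\in\{1,2,4,\dots\}$, let $(D_\tau,\Gamma_\tau)$ minimize $\|D_\tau\|_*+\|\Gamma_\tau\|_*$ subject to $\langle\Omega,D_\tau\rangle=0$ and $\mathcal L_0(D_\tau,\Gamma_\tau)\le\tau$. Let $\hat\tau$ minimize $\tau+\operatorname{tail}(D_\tau,\Gamma_\tau)$. Call the selected pair $(\hat D_{\rm pre},\hat\Gamma_{\rm pre})$, its residual $\hat U$, and its estimator (5) $\hat\beta_{\rm pre}$.

3. Among pairs with $\operatorname{rank}\hat D\le S$, $\operatorname{rank}\hat\Gamma\le R$ and $\langle\Omega,\hat D\rangle=0$, choose $(\hat D,\hat\Gamma)$ with loss $\mathcal L$ within $1$ of the infimum. Let $\hat\beta$ be its estimator (5).

4. Compute $\widehat{\rm se}=\|A_0\circ\hat U\|_F$ and
$$
\hat C_{\rm pre}=(1+\varepsilon)\big[c_1\{\hat\tau+2s_1(\hat U)+\mu h\}+2\operatorname{tail}(\hat D_{\rm pre},\hat\Gamma_{\rm pre})\big],
$$
$$
\hat\rho=2\psi(\hat U)+4\kappa\ell\,\hat C_{\rm pre},\qquad
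\hat C=(1+\varepsilon)\,c_2\{\mathcal L(\hat D,\hat\Gamma)+\hat\rho+\mu h\}.
$$
With $z_{1-\alpha/2}$ the standard normal quantile, report
$$
{\rm CI}_{\rm pre}=\hat\beta_{\rm pre}\pm\big[a\hat C_{\rm pre}+z_{1-\alpha/2}\widehat{\rm se}\big],\qquad
{\rm CI}=\hat\beta\pm\big[a\hat C+z_{1-\alpha/2}\widehat{\rm se}\big].
$$

All selections are taken to be measurable.

**Remark 3.1 (Computation).** The programs in items 1 and 2 are semidefinite programs. The pair $(0,Y)$ is feasible for every $\tau$, so only values $\tau\le1+\|Y\|_*$ need to be tried. We do not claim a polynomial-time method for item 3. However, the coverage proof applies to any pair that meets its constraints. A poor local optimum makes the CI longer but leaves it valid.

**Remark 3.2 (The bound $h$).** Neither estimator uses $h$. The CIs do, and Theorem 6 shows that this is unavoidable. Their half-lengths are affine in $h$, so a sensitivity analysis requires no further optimization.

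## 4 Asymptotic results

We let $N\ge T\to\infty$. The symbols $O_P$ and $o_P$, and the phrase "with probability approaching one" (wpa1), are uniform over a class $\mathcal P$ of distributions and parameter values. This convention applies to assumptions as well as conclusions.

### 4.1 General results

**Assumption 1 (Factor structure).** The integers $R\ge1$, $S\ge0$ and $K\ge0$ are fixed, and $h=h_{N,T}$ is a bounded sequence. Model (3) holds with $\operatorname{rank}\Gamma\le R$, $\operatorname{rank}D\le S$ and $\|D\|_\infty\le h$.

Our first result is deterministic. It bounds the error of any candidate pair through its loss and the loss of the true pair.

**Theorem 1.** *Suppose that Assumption 1 and (4) hold, and let $(\hat D,\hat\Gamma)$ be any pair with $\langle\Omega,\hat D\rangle=0$.*

*(i) If $c_1\zeta<1$, then*
$$
\|\tilde D\|_*+\|\tilde\Gamma\|_*\le\frac{c_1\{\mathcal L_0(\hat D,\hat\Gamma)+\mathcal L_0(D,\Gamma)\}+2\operatorname{tail}(\hat D,\hat\Gamma)}{1-c_1\zeta}.
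$$

*(ii) If $c_2\zeta<1$, $\operatorname{rank}\hat D\le S$ and $\operatorname{rank}\hat\Gamma\le R$, then*
$$
\|Q'\tilde D\|_*+\|Q'\tilde\Gamma\|_*\le\frac{c_2\{\mathcal L(\hat D,\hat\Gamma)+\mathcal L(D,\Gamma)\}}{1-c_2\zeta}.
$$

The next three theorems hold for any choice of $A_k,W,H,H_2$ that satisfies the following condition. Section 4.2 verifies it for the default choice. As in AWZ, let $\operatorname{Lind}(A)=\|A\|_\infty^2/\|A\|_F^2$.

**Assumption 2 (Design).** Condition (4) holds wpa1, and
$$
\max_k\|X_k\|_F=O_P(\sqrt{NT}),\qquad a=O_P\big(1/(T\sqrt N)\big),\qquad \kappa=O_P(1),\qquad N\operatorname{Lind}(A_0)=o_P(1).
$$

**Assumption 3 (Errors).** There are constants $\underline\sigma>0$ and $\eta\in(0,1)$ such that, conditionally on $(X,Z,D,\Gamma)$, the $U_{it}$ are independent with mean zero, variance at least $\underline\sigma^2$, and $\mathbb E|U_{it}|^{4+\eta}\le1/\eta$.

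**Assumption 4 (Leading singular values).** For each fixed $r$, $s_1(U)-s_r(U)=o_P(\sqrt N)$.

Assumption 4 is Assumption 2(iv) of AWZ. It is needed only for the computable bounds and the CIs.

**Theorem 2.** *Under Assumptions 1–4, the output of Algorithm 3.1 satisfies, wpa1,*
$$
\|D-\hat D_{\rm pre}\|_*+\|\Gamma-\hat\Gamma_{\rm pre}\|_*\le\hat C_{\rm pre},\qquad
\|Q'(D-\hat D)\|_*+\|Q'(\Gamma-\hat\Gamma)\|_*\le\hat C .
$$
*Moreover, $\hat C_{\rm pre}=O_P(\sqrt N)$ and $\hat C=O_P\big(\sqrt T+(h+\ell)\sqrt N\big)$.*

The first inequality is the bound that AWZ ask for. It has the same order as their bound for $\Gamma$ alone. We now state the main results.

**Theorem 3.** *Under Assumptions 1–3,*
$$
\hat\beta-\beta=O_P\Big(\frac1{\sqrt{NT}}+\frac hT\Big),\qquad \hat\beta_{\rm pre}-\beta=O_P\Big(\frac1T\Big).
$$

**Theorem 4.** *Under Assumptions 1–4,*
$$
\liminf\ \inf_{\mathcal P}\ \mathbb P\big(\beta\in{\rm CI}\cap{\rm CI}_{\rm pre}\big)\ge1-\alpha ,
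$$
*and both intervals have length $O_P(1/T)$. If also $\|\mathbf A\|_\infty=O_P(1/(NT))$, then ${\rm CI}$ has length $O_P(1/\sqrt{NT}+h/T)$.*

### 4.2 Primitive conditions

Write $x_{it}=(X_{0,it},\dots,X_{K,it})'$.

**Assumption 5 (Idiosyncratic variation).** There are a $\sigma$-field $\mathcal F$ and a constant $b>0$ such that:

(i) Given $\mathcal F$, the $x_{it}$ are independent, with $\mathbb E[\|x_{it}\|^8\mid\mathcal F]\le1/b$ and $\operatorname{Var}(x_{it}\mid\mathcal F)\succeq bI$.

(ii) The weights are $\Omega_{it}=\omega_{it}/\sum_{j,u}\omega_{ju}$, where $\omega_{it}\in[0,1]$ is a known function of $(i,t,x_{it})$ and $\sum_{i,t}\mathbb E[\omega_{it}\mid\mathcal F]\ge bNT$.

The conditional means and variances may vary freely across cells within these bounds. The matrices $D$ and $\Gamma$ need not be $\mathcal F$-measurable, so they may depend on the realized regressors.

**Theorem 5.** *Under Assumption 5, the default choices of Section 2.3 satisfy Assumption 2 and $\|\mathbf A\|_\infty=O_P(1/(NT))$.*

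### 4.3 Lower bound

The next result holds for every design and every sample size.

**Theorem 6.** *Fix $X\ne0$, $Z$ and $\Omega$. Let $R,S\ge1$, and let the $U_{it}$ be independent $N(0,\sigma^2)$. Consider all $(\beta,\delta,D,\Gamma)$ allowed by Assumption 1, and put*
$$
\Delta=\max\{\sigma/\|X\|_F,\ h/T\}.
$$

*(i) Every estimator $\check\beta$ has $\mathbb P(|\check\beta-\beta|\ge\Delta/2)\ge0.3$ at some parameter value.*

*(ii) Every interval with coverage at least $1-\alpha$ at all parameter values has length at least $\Delta$ with probability at least $0.6-2\alpha$ when $(\beta,\delta,D,\Gamma)=0$.*

When $\|X\|_F=O(\sqrt{NT})$, $\Delta$ is at least a constant times $1/\sqrt{NT}+h/T$. The orders in Theorems 3 and 4 are therefore optimal, the latter for any $\alpha<0.3$. The convex first step is already optimal when $h$ is bounded away from zero or $N/T$ is bounded.

Part (ii) applies at $D=0$. A CI that allows for heterogeneity of size $h$ must thus pay for it even when the slopes are constant.

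### 4.4 Comparison with earlier results

The AWZ model is the case $S=0$. Under the hypotheses of their Theorem 4, their weights for $\beta$ and for the $\delta_k$ satisfy our Assumption 2. This follows from the bound on the optimal weights in their Appendix A.1. In this case our only additional requirement is an error moment of order $4+\eta$ in place of $4$. Theorem 3 then gives an error of order $1/\sqrt{NT}$ in place of $1/\min\{N,T\}$. For constant slopes, Zhu (2019) obtained this order under homoskedastic errors and a factor model for $X$.

Our main contribution is the case $S\ge1$, which neither paper covers. Here the design condition is stronger than that of AWZ. Some strengthening is needed: a constant slope can be learned from any large part of the panel in which $X$ varies, whereas an average slope requires variation in the part being averaged.

The term $h/T$ in (2) does not depend on the noise level. It reflects a failure of identification: a change in the slope at a single date can be offset exactly by a rank-one change in $\Gamma$. Theorem 3 shows that, up to constants, this is the only cost of low-rank heterogeneity.

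## Appendix A Proofs

Section A.1 proves the deterministic bounds and Section A.2 controls the noise. Sections A.3–A.5 prove Theorems 2–6.

We use two standard singular value inequalities (Horn and Johnson, 2013). Weyl's inequality is $s_{i+j-1}(M_1+M_2)\le s_i(M_1)+s_j(M_2)$. Mirsky's inequality is $\|M_1-M_2\|_*\ge\sum_j|s_j(M_1)-s_j(M_2)|$.

### A.1 Proof of Theorem 1

#### A.1.1 Auxiliary lemmas

**Lemma A.1.** *Let $M$ be an $N\times T$ matrix of rank $n$, where $1\le n\le2S$, and let $d=\|M\|_\infty$. There are orthonormal vectors $g_1,\dots,g_n\in\mathbb R^T$ and numbers $0<b_1\le\dots\le b_n$ such that $M=\sum_j\lambda_jg_j'$ with $\lambda_j=Mg_j$, and*
$$
\max_t\sum_jb_j^2g_{jt}^2\le1,\qquad \max_i\sum_j\lambda_{ji}^2/b_j^2\le2Sd^2 .
$$
*Consequently $s_1(V\circ M)\le\sqrt{2S}\,d\,s_1(V)$ for every $V$, and $m(M)\le\mu d$.*

*Proof.* Let $\mathcal K$ be the set of vectors in the row space of $M$ with sup norm at most one. This is a symmetric convex body of dimension $n$. By John's (1948) theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal K\subset\sqrt n\,\mathcal E$. Let $g_j$ be its principal directions and $b_j$ the lengths of its semi-axes.

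The inclusion $\mathcal E\subset\mathcal K$ says that $|\sum_jx_jb_jg_{jt}|\le1$ for every unit vector $x$ and every $t$. This is the first inequality. Each row of $M$ lies in $d\mathcal K\subset d\sqrt n\,\mathcal E$, which is the second.

For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives
$$
u'(V\circ M)v=\sum_j(u\circ\lambda_j/b_j)'\,V\,(v\circ b_jg_j)\le\sqrt{2S}\,d\,s_1(V).
$$
The bound on $m(M)$ follows from (8). ∎

In the next two lemmas $\tilde D$ and $\tilde\Gamma$ are arbitrary matrices, with $\tilde D=0$ if $S=0$, and $E=X\circ\tilde D+\tilde\Gamma$. The definitions of $V_2$ and $V_3$ give

$$
\tilde D=W\circ E-V_2\circ\tilde D-W\circ\tilde\Gamma,\qquad
\tilde\Gamma=E-V_3\circ\tilde D-H\circ\tilde D. \tag{9}
$$

**Lemma A.2.** *Let $\nu=\|\tilde D\|_*+\|\tilde\Gamma\|_*$ and $z=\rho_0(E)+m(\tilde D)$. Then*
$$
\|\tilde D\|_F^2+\|\tilde\Gamma\|_F^2\le4\kappa^3z\nu,\qquad \|E\|_F\le\kappa\nu+m(\tilde D).
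$$

*Proof.* Take the inner product of the first identity in (9) with $\tilde D$. Since $\langle W\circ\tilde\Gamma,\tilde D\rangle=\langle V_1\circ\tilde D,\tilde\Gamma\rangle$, duality of the spectral and nuclear norms gives
$$
\|\tilde D\|_F^2\le\{\kappa\rho_0(E)+m(\tilde D)\}\|\tilde D\|_*+m(\tilde D)\|\tilde\Gamma\|_*\le\kappa z\nu .
$$
The inner product of the second identity with $\tilde\Gamma$ gives $\|\tilde\Gamma\|_F^2\le z\nu+\kappa\|\tilde D\|_F\|\tilde\Gamma\|_F$. Hence $\|\tilde\Gamma\|_F^2\le2z\nu+\kappa^2\|\tilde D\|_F^2$. The first claim follows because $\kappa\ge1$.

For the second claim,
$$
\|X\circ\tilde D\|_F^2=\langle H_2\circ\tilde D,\tilde D\rangle+\langle V_4\circ\tilde D,\tilde D\rangle
\le\kappa\|\tilde D\|_*^2+m(\tilde D)\|\tilde D\|_*\le\{\kappa\|\tilde D\|_*+m(\tilde D)\}^2 .
$$
Take square roots and add $\|\tilde\Gamma\|_F\le\|\tilde\Gamma\|_*$. ∎

This argument does not carry over to $Q'\tilde D$, because multiplication by $Q'$ does not commute with entrywise products. The next lemma instead orders the factors of $\tilde D$ as in Lemma A.1. In that order, the compressed loadings satisfy a triangular system of inequalities.

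**Lemma A.3.** *Suppose that $\operatorname{rank}\tilde D\le2S$ and $\operatorname{rank}\tilde\Gamma\le2R$. Let $z=\rho(E)+\mu\|\tilde D\|_\infty$. Then $\|Q'\tilde D\|_*+\|Q'\tilde\Gamma\|_*\le c_2z$.*

*Proof.* Put $r=2R$ and $d=\|\tilde D\|_\infty$. If $\tilde D=0$, then $\|Q'\tilde\Gamma\|_*\le r\,s_1(Q'E)\le c_2z$. Otherwise write $\tilde D=\sum_j\lambda_jg_j'$ as in Lemma A.1.

Let $P=\sum_lf_lf_l'$ be the projector on the row space of $\tilde\Gamma$, where the $f_l$ are at most $r$ orthonormal vectors. Set $E_1=E-V_3\circ\tilde D$ and $B_k=H\circ(\lambda_kg_k')$. Since $\tilde\Gamma=\tilde\Gamma P$, the identities (9) give

$$
\tilde\Gamma=E_1P-\sum_kB_kP, \tag{10}
$$

$$
\lambda_j=(W\circ E-V_2\circ\tilde D)g_j-[W\circ(E_1P)]g_j+\sum_k[W\circ(B_kP)]g_j. \tag{11}
$$

For a matrix or vector $M$ with $N$ rows, define
$$
|M|_n=\max_{c\in\mathcal C_n}s_1(Q'\operatorname{diag}(c)M).
$$
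These seminorms increase with $n$ and are bounded by $s_1(M)$. For $n\le4S$, Lemma A.1 gives $|E_1|_n\le z$ and $|W\circ E-V_2\circ\tilde D|_n\le\kappa z$. We need three further bounds.

First, for a unit vector $g$ we have $[W\circ(MP)]g=\sum_tg_t\,W_{\cdot t}\circ(MP_{\cdot t})$. If $c\in\mathcal C_n$, then $c\circ W_{\cdot t}/\kappa\in\mathcal C_{n+1}$. Also $\sum_t|g_t|\,\|P_{\cdot t}\|\le\|P\|_F\le\sqrt r$. Therefore

$$
\big|[W\circ(MP)]g\big|_n\le\kappa\sqrt r\,|M|_{n+1}. \tag{12}
$$

Second, column $t$ of $B_k$ is $g_{kt}\,H_{\cdot t}\circ\lambda_k$, and $\|g_k\|=1$. Summing squared column norms gives

$$
|B_k|_n\le\max_{c\in\mathcal C_n}\|Q'\operatorname{diag}(c)B_k\|_F\le\kappa|\lambda_k|_{n+1}. \tag{13}
$$

Third, expanding $P$ gives
$$
[W\circ(B_kP)]g_j=\sum_l\lambda_k\circ\{H(g_k\circ f_l)\}\circ\{W(f_l\circ g_j)\}.
$$
Lemma A.1 gives $\|\lambda_k\|_\infty\le\sqrt{2S}\,d\,b_k$. Since $\|g_k\circ f_l\|_1\le1$, we have $\|H(g_k\circ f_l)\|_\infty\le\kappa$. Finally, $\|W(f_l\circ g_j)\|\le\kappa\sqrt N\|g_j\|_\infty\le\kappa\sqrt N/b_j$. For $k\le j$ we have $b_k\le b_j$, so

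$$
\big\|[W\circ(B_kP)]g_j\big\|\le r\kappa\mu d\le r\kappa z\qquad(k\le j). \tag{14}
$$

Now put $x_j=|\lambda_j|_{2j-1}$ and $\theta=\kappa^2\sqrt r$. Apply $|\cdot|_{2j-1}$ to (11), noting that $2j\le4S$. The first term contributes at most $\kappa z$. The second contributes at most $\kappa\sqrt r\,z$, by (12). The terms with $k\le j$ contribute at most $2Sr\kappa z$ in total, by (14). By (12) and (13), each term with $k>j$ contributes at most $\theta|\lambda_k|_{2j+1}\le\theta x_k$. Thus
$$
x_j\le6Sr\kappa z+\theta\sum_{k>j}x_k .
$$
Backward induction over the at most $2S$ indices gives $\sum_jx_j\le6Sr\kappa z(1+\theta)^{2S}/\theta$. Equivalently,
$$
\kappa\sqrt r\sum_jx_j\le6Sr(1+\theta)^{2S}z .
$$

To finish, note that $\|Q'\tilde D\|_*\le\sum_j\|Q'\lambda_j\|\le\sum_jx_j$. By (10) and (13) with $n=0$,
$$
\|Q'\tilde\Gamma\|_*\le r|E_1|_0+\sqrt r\sum_k\|Q'B_k\|_F\le rz+\kappa\sqrt r\sum_kx_k .
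$$
The sum of these two bounds is at most $r\{1+12S(1+\theta)^{2S}\}z=c_2z$. ∎

#### A.1.2 Proof of the theorem

Since $\operatorname{res}(\hat D,\hat\Gamma)=\Pi E+\Pi U$,

$$
E=\operatorname{res}(\hat D,\hat\Gamma)-\Pi U+\sum_kX_k\langle A_k,E\rangle . \tag{15}
$$

By (6), the last term has Frobenius norm at most $\zeta(\|Q'\tilde D\|_*+\|Q'\tilde\Gamma\|_*)$.

For part (i), take $\nu$ and $z$ from Lemma A.2. Then (15) gives

$$
z\le\mathcal L_0(\hat D,\hat\Gamma)+\mathcal L_0(D,\Gamma)+\zeta\nu. \tag{16}
$$

Let $\Theta=\operatorname{diag}(D,\Gamma)$, and define $\hat\Theta$ and $\tilde\Theta$ in the same way. The rank of $\Theta$ is at most $p=R+S$, so Weyl's inequality gives $s_{j+p}(\tilde\Theta)\le s_j(\hat\Theta)$. With Lemma A.2, this yields
$$
\nu=\|\tilde\Theta\|_*\le\sqrt{2p}\,\|\tilde\Theta\|_F+\operatorname{tail}(\hat D,\hat\Gamma)\le\sqrt{c_1z\nu}+\operatorname{tail}(\hat D,\hat\Gamma).
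$$
Hence $\nu\le c_1z+2\operatorname{tail}(\hat D,\hat\Gamma)$. Substitute (16) and solve for $\nu$.

For part (ii), take $z$ from Lemma A.3. By (15),
$$
z\le\mathcal L(\hat D,\hat\Gamma)+\mathcal L(D,\Gamma)+\zeta\big(\|Q'\tilde D\|_*+\|Q'\tilde\Gamma\|_*\big).
$$
Apply Lemma A.3 and rearrange. ∎

### A.2 Bounds on the noise

We use Theorem 1.1 of Vershynin (2011). Let $M$ be an $N\times T$ matrix with independent mean-zero entries whose $(4+\eta)$-th absolute moments are at most one, where $\eta\in(0,1)$. Let $B$ be a nonrandom $N\times q$ matrix with $s_1(B)\le1$. Then $\mathbb E\,s_1(B'M)\le C(\eta)(\sqrt q+\sqrt T)$.

The next lemma shows that a maximum over polynomially many bounded multipliers costs no logarithmic factor.

**Lemma A.4.** *Let $U$ have independent mean-zero entries with $\mathbb E|U_{it}|^{4+\eta}\le1/\eta$. Let $B$ be as above and put $n=q+T$. Let $\mathcal M$ be a set of at most $n^p$ nonrandom $N\times T$ matrices with entries in $[-1,1]$. Define*
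$$
\phi(U)=\max_{M\in\mathcal M}s_1(B'(M\circ U)),\qquad \psi_B(U)=\mathbb E_\Xi\,s_1(B'(\Xi\circ U)).
$$
*As $n\to\infty$, with bounds that depend only on $\eta$ and $p$,*
$$
\operatorname{Var}\phi(U)+\operatorname{Var}\psi_B(U)=o(n),\qquad \mathbb E\phi(U)\le2\,\mathbb E\psi_B(U)+o(\sqrt n),\qquad \mathbb E\psi_B(U)=O(\sqrt n).
$$

*Proof.* The last claim is Vershynin's theorem applied to a multiple of $\Xi\circ U$.

Write $\phi(U)=\max_G\langle G,U\rangle$, where $G$ ranges over the matrices $M\circ(Buv')$ with $M\in\mathcal M$ and unit vectors $u,v$. Let $B_i'$ be row $i$ of $B$. Every such $G$ has $\|G\|_F\le1$ and
$$
\|G\circ U\|_F^2\le\Lambda^2:=\max_t\,s_1\Big(\sum_iU_{it}^2B_iB_i'\Big).
$$

We first bound $\Lambda$. Put $y_{it}=U_{it}^2\,1\{|U_{it}|>n^{1/4}\}$. Then $U_{it}^2\le n^{1/2}+y_{it}$, $\mathbb Ey_{it}\le C$ and $\mathbb Ey_{it}^2\le Cn^{-\eta/4}$. Since $\sum_iB_iB_i'\preceq I$,
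$$
\Lambda^2\le n^{1/2}+C+\Big(\sum_t\Big\|\sum_i(y_{it}-\mathbb Ey_{it})B_iB_i'\Big\|_F^2\Big)^{1/2}.
$$
We have $\sum_i\|B_i\|^4\le q$. By independence, the sum over $t$ therefore has mean at most $CTqn^{-\eta/4}$. Hence

$$
\mathbb E\Lambda^2=O(n^{1-\eta/8}). \tag{17}
$$

For the variances, let $G^*$ attain the maximum at $U$. Replacing $U_{it}$ by an independent copy $\bar U_{it}$ lowers $\phi$ by at most $|G^*_{it}(U_{it}-\bar U_{it})|$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$
\operatorname{Var}\phi(U)\le\mathbb E\sum_{i,t}G_{it}^{*2}(U_{it}-\bar U_{it})^2\le\mathbb E\Lambda^2+C=o(n).
$$
The same argument applies to $\Xi\circ U$ with $\mathcal M=\{J\}$. Conditional expectation does not increase variance, so $\operatorname{Var}\psi_B(U)=o(n)$.

For the mean, symmetrization gives $\mathbb E\phi(U)\le2\,\mathbb E\phi(\Xi\circ U)$ (Ledoux and Talagrand, 1991, Lemma 6.3). Fix $U$ and $M$. The function $\Xi\mapsto s_1(B'(M\circ\Xi\circ U))$ is convex and $\Lambda$-Lipschitz in Frobenius norm. Its mean is at most $\psi_B(U)$, by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by more than $x$ with probability at most $\exp\{-x^2/(8\Lambda^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). A union bound over $\mathcal M$, followed by integration, gives
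$$
\mathbb E_\Xi\,\phi(\Xi\circ U)\le\psi_B(U)+C\Lambda\sqrt{\log n}.
$$
By (17), the last term has mean $o(\sqrt n)$. ∎

We apply the lemma conditionally on $(X,Z,D,\Gamma)$. First take $B=Q$, so that $n$ is of order $T$. The seminorm $\rho$ has the form of $\phi$, with at most $2(2T+1)^{4S}$ multipliers. Chebyshev's inequality gives

$$
\rho(U)\le2\psi(U)+o_P(\sqrt T),\qquad \psi(U)=O_P(\sqrt T). \tag{18}
$$

Next take $B=I_N$, so that $n$ is of order $N$. If $M$ has entries in $[0,1]$, then $\mathbb E\,s_1(M\circ U)\le\mathbb E\,s_1(U)$. Indeed, the left side is convex in $M$, and for a zero-one matrix $M$ the claim is Jensen's inequality. Splitting $W/\kappa$ into positive and negative parts gives $\mathbb E\,s_1(W\circ U)/\kappa\le2\,\mathbb E\,s_1(U)$. The variance and mean bounds of the lemma then yield

$$
\rho_0(U)\le2s_1(U)+o_P(\sqrt N),\qquad s_1(U)=O_P(\sqrt N). \tag{19}
$$

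Finally, Assumption 2 gives $\zeta=O_P(T^{-1/2})$ and $\|A_k\|_F\le a\sqrt T=O_P(1/\sqrt{NT})$. By Chebyshev's inequality,

$$
\langle A_k,U\rangle=O_P(1/\sqrt{NT}),\qquad \|\Pi U-U\|_F=O_P(1). \tag{20}
$$

### A.3 Proofs of Theorems 2–4

Throughout, $c_1$ and $c_2$ are $O_P(1)$, so $c_1\zeta$ and $c_2\zeta$ are $o_P(1)$. We start with Theorem 3, whose proof is used for the other two.

**Proof of Theorem 3.** By (18) and (20),

$$
\mathcal L(\hat D,\hat\Gamma)\le\mathcal L(D,\Gamma)+1\le\rho(U)+\mu h+O_P(1)=O_P(\sqrt T+h\sqrt N). \tag{21}
$$

Theorem 1(ii) and (6) then give $\langle A_0,E\rangle=O_P(1/\sqrt{NT}+h/T)$. With (5) and (20), this proves the claim for $\hat\beta$.

For $\hat\beta_{\rm pre}$, Lemma A.1, (19) and (20) give

$$
\mathcal L_0(D,\Gamma)\le2s_1(U)+\mu h+o_P(\sqrt N)=O_P(\sqrt N). \tag{22}
$$

Let $\tau^*$ be the smallest grid point with $\tau^*\ge\mathcal L_0(D,\Gamma)$, so that $\tau^*=O_P(\sqrt N)$. Use the notation of Section A.1.2 for the pair $(D_{\tau^*},\Gamma_{\tau^*})$. The true pair is feasible at $\tau^*$, so Mirsky's inequality gives
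$$
\|\Theta\|_*\ge\|\Theta-\tilde\Theta\|_*\ge\|\Theta\|_*-\sum_{j\le p}s_j(\tilde\Theta)+\sum_{j>p}s_j(\tilde\Theta).
$$
Hence $\nu\le2\sqrt p\,\|\tilde\Theta\|_F$, and Lemma A.2 gives $\nu\le2c_1z$. By (16), $z\le2\tau^*+\zeta\nu$. Thus $\nu\le8c_1\tau^*$ wpa1. Weyl's inequality gives $\operatorname{tail}(D_{\tau^*},\Gamma_{\tau^*})\le\nu$. By the definition of $\hat\tau$,

$$
\hat\tau+\operatorname{tail}(\hat D_{\rm pre},\hat\Gamma_{\rm pre})=O_P(\sqrt N). \tag{23}
$$

Theorem 1(i) now shows that
$$
\nu_{\rm pre}:=\|D-\hat D_{\rm pre}\|_*+\|\Gamma-\hat\Gamma_{\rm pre}\|_*=O_P(\sqrt N).
$$
The claim follows from (5), (6) and (20). ∎

**Proof of Theorem 2.** Apply (15) to the preliminary pair. Its slope error satisfies $m(\tilde D)\le\hat\tau+\mu h$. Lemma A.2 and (20) give

$$
\|\hat U-U\|_F\le\kappa\nu_{\rm pre}+\hat\tau+\mu h+o_P(\sqrt N)=O_P(\sqrt N). \tag{24}
$$

For each fixed $r$, Weyl's inequality gives $s_r(U)\le s_1(\hat U)+\|\hat U-U\|_F/\sqrt r$. Since $r$ can be taken arbitrarily large, Assumption 4 and (24) imply
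$$
s_1(U)\le s_1(\hat U)+o_P(\sqrt N).
$$
Also, $s_1(U)$ is at least the norm of the first column of $U$. The law of large numbers therefore gives $s_1(\hat U)\ge\underline\sigma\sqrt N/2$ wpa1. With (22), it follows that
$$
\mathcal L_0(D,\Gamma)\le(1+o_P(1))\{2s_1(\hat U)+\mu h\}.
$$
Theorem 1(i) gives $\nu_{\rm pre}\le\hat C_{\rm pre}$ wpa1. By (19), (23) and (24), $\hat C_{\rm pre}=O_P(\sqrt N)$.

We turn to $\hat C$. By (24) and the lower bound on $s_1(\hat U)$, we have $\|\hat U-U\|_F\le2\kappa\hat C_{\rm pre}$ wpa1. The function $\psi$ is a seminorm, and
$$
\psi(M)\le\big(\mathbb E_\Xi\|Q'(\Xi\circ M)\|_F^2\big)^{1/2}\le\ell\,\|M\|_F .
$$
Hence $2\psi(U)\le\hat\rho$ wpa1. With (18), the same bound gives $\hat\rho=O_P(\sqrt T+\ell\sqrt N)$.

To absorb the remainder in (18), we need a lower bound on $\hat\rho$. By (4), $\|A_0\|_F\ge1/\|X\|_F$, so $\ell\sqrt N\ge\|A_0\|_F/a\ge1/\zeta$. Thus $\hat\rho\ge\ell\,s_1(\hat U)\ge\underline\sigma/(2\zeta)$ wpa1, and $\sqrt T/\hat\rho=O_P(1)$. By (18) and (20),
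$$
\mathcal L(D,\Gamma)\le(1+o_P(1))\hat\rho+\mu h .
$$
Theorem 1(ii) now gives the second inequality of the theorem. This step uses only the constraints on $(\hat D,\hat\Gamma)$, as claimed in Remark 3.1. The order of $\hat C$ follows from (21) and the order of $\hat\rho$. ∎

**Proof of Theorem 4.** Let $v^2$ be the conditional variance of $\langle A_0,U\rangle$. By Assumption 3, $v/\|A_0\|_F$ is bounded above and away from zero. The Berry–Esseen theorem bounds the conditional Kolmogorov distance between $\langle A_0,U\rangle/v$ and $N(0,1)$ by $C\operatorname{Lind}(A_0)^{1/2}=o_P(1)$.

The ratio $\|A_0\circ U\|_F^2/v^2$ has conditional mean one and conditional variance at most $C\operatorname{Lind}(A_0)$. By (24) and Assumption 2,
$$
\frac{\big|\widehat{\rm se}-\|A_0\circ U\|_F\big|}{\|A_0\|_F}\le\operatorname{Lind}(A_0)^{1/2}\,\|\hat U-U\|_F=o_P(1).
$$
So $\widehat{\rm se}/v=1+o_P(1)$. The event $|\langle A_0,U\rangle|\le z_{1-\alpha/2}\widehat{\rm se}$ therefore has probability tending to $1-\alpha$, uniformly over $\mathcal P$. On its intersection with the event in Theorem 2, both intervals contain $\beta$, by (5) and (6).

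We have $\widehat{\rm se}=O_P(1/\sqrt{NT})$. By Theorem 2, ${\rm CI}_{\rm pre}$ has length $O_P(1/T)$ and ${\rm CI}$ has length
$$
O_P\big(1/\sqrt{NT}+(h+\ell)/T\big).
$$
The latter is $O_P(1/T)$ because $\ell\le1$. For the last claim, (4) gives $1\le a\|X\|_*\le a\sqrt T\|X\|_F$, so $1/a=O_P(T\sqrt N)$. If $\|\mathbf A\|_\infty=O_P(1/(NT))$, then
$$
\ell\le\sqrt{2(K+1)T}\,\|\mathbf A\|_\infty/a=O_P(\sqrt{T/N}),
$$
and $\ell/T=O_P(1/\sqrt{NT})$. ∎

### A.4 Proof of Theorem 5

All expectations in this proof are conditional on $\mathcal F$. It suffices to exhibit feasible matrices with small objective values, since the default choices do at least as well. We use a consequence of Latała (2005): an $N\times T$ matrix $M$ with $N\ge T$ and independent mean-zero entries with bounded fourth moments has $\mathbb E\,s_1(M)\le C\sqrt N$.

Let $p_{it}=(1,x_{it}')'$. The mean of $x_{it}$ is bounded and its variance is bounded below. Hence the smallest eigenvalue of $\mathbb E\,p_{it}p_{it}'$ is bounded away from zero. By the moment bound, the same is true of
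$$
\Sigma_{it}=\mathbb E\big[p_{it}p_{it}'\,1\{\|x_{it}\|\le c\}\big]
$$
for a large enough constant $c$. Let $W_{k,it}$ be the coordinate of $\Sigma_{it}^{-1}p_{it}\,1\{\|x_{it}\|\le c\}$ that corresponds to $X_k$. Then $W_{k,it}$ and $W_{k,it}X_{l,it}$ are uniformly bounded, and
$$
\mathbb E\,W_{k,it}=0,\qquad \mathbb E\,W_{k,it}X_{l,it}=1\{k=l\}.
$$

Take $W=W_0$, $H=\mathbb EX$ and $H_2=\mathbb E[X\circ X]$. These matrices have bounded entries, and Latała's bound applies to $V_1,\dots,V_4$. Thus the minimal $\kappa$ is $O_P(1)$.

Next let $\bar\omega=\sum_{i,t}\omega_{it}$. By Chebyshev's inequality, $\bar\omega/\mathbb E\bar\omega=1+O_P(1/\sqrt{NT})$. Define
$$
A_0^\circ=\frac{(\mathbb E\omega)\circ W_0}{\bar\omega},\qquad A_k^\circ=\frac{W_k}{NT}\ \ (k\ge1),\qquad L_k^\circ=A_k^\circ\circ X-1\{k=0\}\Omega .
$$
Each of these is a scalar of order $O_P(1/(NT))$ times a matrix with independent, bounded, mean-zero entries. For example, $\bar\omega L_0^\circ=(\mathbb E\omega)\circ W_0\circ X-\omega$. Their spectral norms are therefore $O_P(1/(T\sqrt N))$, and their largest entries are $O_P(1/(NT))$.

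It remains to enforce (4) exactly. The matrix $G$ with entries $G_{kl}=\langle A_k^\circ,X_l\rangle$ equals $I+O_P(1/\sqrt{NT})$, so it is invertible wpa1. The weights $A_k=\sum_l(G^{-1})_{kl}A_l^\circ$ satisfy (4), and
$$
A_k\circ X-1\{k=0\}\Omega=\sum_l(G^{-1})_{kl}L_l^\circ+\big\{(G^{-1})_{k0}-1\{k=0\}\big\}\Omega .
$$
Since $\|\Omega\|_F=O_P(1/\sqrt{NT})$, the last term has Frobenius norm $O_P(1/(NT))$. The value of (7) is thus $O_P(1/(T\sqrt N))$. This gives the required orders of $a$ and $\|\mathbf A\|_\infty$ for the default weights.

Markov's inequality gives $\|X_k\|_F=O_P(\sqrt{NT})$. Finally, by (4),
$$
N\operatorname{Lind}(A_0)\le N\|A_0\|_\infty^2\|X\|_F^2=O_P(1/T).\qquad∎
$$

### A.5 Proof of Theorem 6

Let $P_0$ be the law of $Y$ at $(\beta,\delta,D,\Gamma)=0$. We construct an admissible parameter value with average slope $\beta_1\ge\Delta$ whose law $P_1$ is within $0.4$ of $P_0$ in total variation.

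If $\Delta=\sigma/\|X\|_F$, take $\beta_1=\Delta$ and set the other parameters to zero. The total variation distance is $2\Phi(1/2)-1<0.4$, where $\Phi$ is the standard normal distribution function.

Otherwise $\Delta=h/T$. Choose a date $t$ with $w:=\sum_i\Omega_{it}\ge1/T$, and let $e_t$ be the corresponding basis vector of $\mathbb R^T$. Take
$$
\beta_1=hw,\qquad \delta=0,\qquad D=h\,\mathbf 1_N(e_t-w\mathbf 1_T)',\qquad \Gamma=-h\,X_{\cdot t}\,e_t' .
$$
Both matrices have rank at most one. We have $\langle\Omega,D\rangle=0$, and $\|D\|_\infty\le h$ because $w\in[0,1]$. Moreover $X\beta_1+X\circ D+\Gamma=0$, so $P_1=P_0$.

For part (i), the events $\{|\check\beta|<\Delta/2\}$ and $\{|\check\beta-\beta_1|<\Delta/2\}$ are disjoint. Their probabilities under $P_0$ and $P_1$, respectively, sum to at most $1.4$. One of the two error probabilities is therefore at least $0.3$.

For part (ii), under $P_0$ the interval contains $0$ with probability at least $1-\alpha$, and it contains $\beta_1$ with probability at least $0.6-\alpha$. It contains both, and so has length at least $\Delta$, with probability at least $0.6-2\alpha$. ∎
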